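# The exact sampling rate of compressed sensing with combinatorial designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jung, Kueng and Mixon proved that $Cs\log n$ random rows of a strength-four orthogonal array, or of a maximal set of mutually unbiased bases with the standard basis removed, allow $\ell_1$-recovery of all $s$-sparse vectors. We determine the optimal constant for polynomial sparsity, $s=n^{\alpha+o(1)}$ with $0<\alpha<1$. Uniform recovery has a sharp threshold at $2\mathrm{e}\,s\log(n/s)$ measurements for every such array, and at $\mathrm{e}\,s\log(n/s)$ complex measurements for the bases. The lower bound needs no incoherence: it holds in every fixed sparsity basis and for every complex projective 2-design. For $t\ge2$ and $\alpha>1/t$, it is attained by all $t$-designs, and by all arrays of strength $2t$ in any fixed basis. For $\alpha<1/t$ we give an array and a basis that require polynomially more measurements.

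## I. Introduction and main results

### A. Motivation

Compressed sensing tolerates a drastic cut in randomness. Jung, Kueng and Mixon [1] replaced Gaussian measurement vectors by samples from lists that imitate only four moments, and showed that $Cs\log n$ samples still recover every $s$-sparse signal. In their experiments, which use random signals, designs and generic measurements perform alike.

The small ball method used in [1] does not locate the true threshold, nor is it clear that all designs should share one. Uniform recovery concerns exponentially many signals at once. It is therefore governed by large deviations, which four moments do not determine. A well-chosen design might beat Gaussian measurements, and a poor one might lose a constant factor. We show that neither happens for the designs of [1] at polynomial sparsity.

### B. Preliminaries

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $d\in\{1,2\}$ be its real dimension. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The $\ell_1$-distance from $z$ to the $s$-sparse vectors is $\sigma_s(z)$.

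The $m\times n$ matrix $A$ is given by $(Az)_i=\langle a_i,z\rangle=\sum_j\bar a_{ij}z_j$, where the $a_i$ are independent copies of a random vector $a\in\mathbb F^n$. A signal $x$ is *recovered* if it is the unique solution of
$$\text{minimize }\|z\|_1\quad\text{subject to }Az=Ax,\ z\in\mathbb F^n.\tag{1}$$
All $s$-sparse signals are recovered if no unit vector $z\in\ker A$ has $\sigma_s(z)\le\sqrt s$, since this implies the nullspace property. For real $A$, uniform recovery over $\mathbb R$ and over $\mathbb C$ are equivalent [2, Ch. 4].

Throughout, $n\to\infty$ and $s=n^{\alpha+o(1)}$ for a fixed $\alpha\in(0,1)$. We set
$$L=\log(n/s),\qquad m_*=\frac{2\mathrm e}{d}\,sL,\qquad \lambda=\sqrt{2L/d},$$
so that $m_*/\mathrm e=\lambda^2s$. "With high probability" means with probability tending to one. The positive constants $c,C$ do not depend on $n$.

### C. Regular measurement vectors

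Identify $\mathbb F^n$ with $\mathbb R^{dn}$, with inner product $y\cdot z=\operatorname{Re}\langle y,z\rangle$, and put $\tilde a=\sqrt d\,a$.

**Definition 1.** A sequence of finitely supported random vectors $a\in\mathbb F^n$ is *regular* if $|a|^2=n$, $\|\mathbb E\tilde a\tilde a^T-I\|\to0$, and there is a constant $\kappa$ such that
$$\mathbb E(\tilde a^TB\tilde a-\operatorname{tr}B)^2\le\kappa\|B\|_F^2\quad\text{for all real symmetric }B.\tag{2}$$

Regularity does not depend on the choice of orthonormal basis, and it implies $\mathbb E|\langle a,z\rangle|^4\le C|z|^4$. By this bound and Cauchy–Schwarz, it survives conditioning on an event of probability $1-o(1)$.

A uniformly chosen row of a $\pm1$ orthogonal array of strength four is regular, because the left side of (2) equals $2\sum_{j\ne l}B_{jl}^2$.

For complex designs we multiply $a$ by an independent uniform eighth root of unity, which does not affect (1). A projective 2-design with vectors of length $\sqrt n$ then matches the uniform measure on the sphere in all moments of degree at most four. Hence (2) holds with $\kappa=2$. A maximal set of mutually unbiased bases is a 2-design [3]. Keeping at least $cn$ of its bases preserves isotropy and multiplies $\kappa$ by a bounded factor.

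### D. Main results

**Theorem 1 (Lower bound).** *Fix $\varepsilon>0$. Suppose that $a$ is regular and $m\le(1-\varepsilon)m_*$. Then, with high probability, some $x\in\{0,1\}^n$ with $s$ ones is not a minimizer of (1).*

**Theorem 2 (Matching recovery guarantee).** *Fix $\varepsilon>0$. Suppose that $a$ is regular, $\|a\|_\infty/\sqrt s\to0$ in probability, and $m\ge(1+\varepsilon)m_*$. There is $c>0$ such that, with high probability,*
$$|Az|\ge c\sqrt{m_*}\quad\text{for all unit vectors } z \text{ with }\sigma_s(z)\le(1+c)\sqrt s.\tag{3}$$
*In particular, every $s$-sparse signal is recovered.*

Inequality (3) gives the robust nullspace property, so recovery is also stable under noise [1, Sec. III].

**Corollary 1 (Sharp thresholds).** *Uniform recovery fails with high probability below $(1-\varepsilon)m_*$, and succeeds with high probability above $(1+\varepsilon)m_*$, in each of the following cases. Here $t\ge2$ is fixed.*

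| Measurements | Range | $m_*$ |
|---|---|---|
| Any array of strength four | $0<\alpha<1$ | $2\mathrm e\,s\log(n/s)$ |
| At least $cn$ nonstandard bases of a maximal unbiased set containing the standard basis, e.g. all Alltop shifts | $0<\alpha<1$ | $\mathrm e\,s\log(n/s)$ |
| Any array of strength $2t$, in any fixed real orthonormal basis | $1/t<\alpha<1$ | $2\mathrm e\,s\log(n/s)$ |
| Any complex projective $t$-design | $1/t<\alpha<1$ | $\mathrm e\,s\log(n/s)$ |

Indeed, $\|a\|_\infty=1$ in the first two cases, and $\mathbb E\|a\|_\infty^{2t}\le Cn=o(s^t)$ in the others. The first two lines give the optimal constants in Theorems 1 and 2 of [1]. The exponent $1/t$ in the third line cannot be lowered.

**Theorem 3 (A bad sparsity basis).** *Fix $t\ge2$, $\alpha<1/t$ and $\varepsilon>0$. There is an explicit array of strength $2t$ and an explicit orthonormal basis such that the following holds in that basis. If $m\le s^{1/2}n^{1/(2t)-\varepsilon}$, then any given $x\in\{0,1\}^n$ with $s$ ones is, with high probability, not recovered.*

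The closest earlier result is due to Donoho and Tanner [4]. For real Gaussian matrices they proved that the constant $2\mathrm e$ suffices. Below it, they showed that the *expected* number of lost faces of the cross-polytope diverges, which does not by itself imply likely failure. For bounded entries, the order $s\log(\mathrm en/s)$ follows from the small ball method with an unspecified constant [5].

Universality of the phase transition for a fixed signal is known for independent entries [6], [7] and for several dependent models [8], [9]. Oymak and Tropp [7] also prove a success bound for nonconvex sets. It requires independent entries and has an error of $o(n)$ measurements, which does not resolve our scale $m_*=n^{\alpha+o(1)}$. Isotropy and incoherence alone do not give Theorem 2: subsampled Walsh matrices need order $s\log s\log(n/s)$ rows [10], and that order is attained [11].

Our main tool is Lemma 4. It shows that the directions in which a regular vector is non-Gaussian have entropy $o(sL)$. Lemma 3 and Section II-C then obtain the Gaussian constant $\lambda$ without any independence between columns.

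Several ideas are borrowed. We use Maurey's sampling method, energy increments as in [12], and the viewpoint of low-complexity gradients [13]. Row exchange in a free energy follows [14], the exponential use of Gordon's inequality follows [15], and the random choice in Section II-B is the exponential mechanism [16]. Theorem 3 adapts the spiky-column obstruction of Lecué and Mendelson [17].

## II. Proofs

### A. Comparison with Gaussian measurements

Let $G$ be an $m\times n$ standard Gaussian matrix over $\mathbb F$, with $\mathbb E|G_{ij}|^2=1$. Write $D(A,E)=\inf_{z\in E}|Az|$. The next two statements are proved in Section IV.

**Theorem 4 (Comparison on sparse sets).** *Let $a$ be regular, $k\to\infty$ and $k\log(\mathrm en/k)=O(m)$. Let $E$ be a nonempty set of $k$-sparse vectors of norm at most one, and put $\mu=\mathbb ED(G,E)$. Fix $\eta\in(0,1)$.*

*(a) With high probability, $D(A,E)\le\mu+\eta\sqrt m$.*

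*(b) For large $n$, the probability that $D(A,E)\le\mu-\eta\sqrt m$ while all columns of $A$ have norm at most $2\sqrt m$ is at most $\exp(-c\eta^4m)$. Here $c$ depends only on $\kappa$.*

**Lemma 1.** *Let $(a_i,b_i)$, $i\le m$, be independent copies of a pair of random vectors whose first member is regular. Let $B$ have columns $b_i$, and let $H$ be the off-diagonal part of $AB$. Then $\mathbb E\|H\|\le C\sqrt{m\log(2m)}\;\mathbb E\|B\|$.*

For $b_i=a_i$ we have $AA^*=nI+H$ and $\|B\|^2\le n+\|H\|$. Thus, when $m=O(m_*)$,
$$\|AA^*-nI\|\le n/2\quad\text{with high probability.}\tag{4}$$

On real vectors, $\sqrt d\,G$ acts as a real standard Gaussian matrix $\Gamma$ with $M=dm$ rows. Let $\chi$ be the length of a standard Gaussian vector in $\mathbb R^M$, let $p_M$ be its density, and put $\rho=\sqrt{M/\mathrm e}$. By Stirling's formula,
$$p_M(\rho)=\mathrm e^{-M/(2\mathrm e)+o(M)},\qquad \Pr[\chi\le\rho]=\mathrm e^{-M/(2\mathrm e)+o(M)}.\tag{5}$$

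### B. The lower bound: a signal with a short image

For Theorem 1 it suffices to treat $\varepsilon<1/2$ and $m=\lfloor(1-\varepsilon)m_*\rfloor$. Take $s$ disjoint blocks of $b=\lfloor n/s\rfloor$ coordinates. Let $X$ consist of the $b^s$ vectors with one entry $1/\sqrt s$ in each block and zeros elsewhere. We first show that
$$\mathbb ED(G,X)\le\sqrt{m/\mathrm e}+o(\sqrt m).\tag{6}$$

Suppose that $x,x'\in X$ differ in $\xi s$ blocks, and put $\theta=(\mathrm e-1)(1+\xi)/2$. Chernoff's bound gives
$$\Pr\big[|\Gamma x|\le\rho,\ |\Gamma x'|\le\rho\big]\le \mathrm e^{\theta M/\mathrm e}\,J^{-M/2},$$
where
$$J=(1+\theta)^2-\theta^2(1-\xi)^2=\mathrm e+(\mathrm e-1)\xi+\tfrac14(\mathrm e-1)^2\xi(2+3\xi-\xi^3).$$
The concave function $\frac14(\mathrm e-1)^2(2+3\xi-\xi^3)$ is at least $1+\mathrm e(\mathrm e-2)\xi$ at $\xi=0$ and $\xi=1$, hence on $[0,1]$. So $J\ge\mathrm e(1+\xi+(\mathrm e-2)\xi^2)\ge\mathrm e^{1+\xi}$, and the probability is at most $\mathrm e^{-(1+\xi)M/(2\mathrm e)}$.

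Let $Z$ count the $x\in X$ with $|\Gamma x|\le\rho$, and put $Y=b^s\mathrm e^{-M/(2\mathrm e)}$. Then $Y\ge1$, and $\mathbb EZ=Y\mathrm e^{o(M)}$ by (5). Summing over the sets of differing blocks gives $\mathbb EZ^2\le2^sY^2$. Hence $\Pr[Z>0]\ge\mathrm e^{-o(M)}$, and Gaussian concentration yields (6).

By Theorem 4(a), some $x\in X$ has a comparably short image under $A$. We need one that depends only weakly on each row. Fix a large $B$ and let $\ell(y)=\min(|y|^2,B^2)$. Given $A$, draw $x\in X$ with probability
$$\pi(x)\propto\exp\Big(-\beta\sum_i\ell(\langle a_i,x\rangle)\Big).$$
Since $\log|X|=O(m)$, a large constant $\beta$ ensures that, with high probability, the sum is within $\varepsilon m/100$ of its minimum.

Let $\pi_i$ be the same distribution with row $i$ omitted. Then
$$\pi(x)\le\mathrm e^{\beta B^2}\pi_i(x),\qquad\text{and}\qquad\pi(x)\le\pi_i(x)\ \text{ if }|\langle a_i,x\rangle|\ge B.\tag{7}$$
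Under $\pi_i$, the signal is independent of $a_i$. The second inequality therefore shows that rows with $|\langle a_i,x\rangle|\ge B$ contribute at most $Cm/B^2$ to $\mathbb E|Ax|^2$. Put $u=Ax/\sqrt s$ and $v=d|u|^2$. We obtain
$$v\le(2-\varepsilon)L\quad\text{with probability at least }1-C/(\varepsilon B^2)-o(1).\tag{8}$$

### C. The lower bound: a better preimage

The vector $x/\sqrt s$ is a preimage of $u$ with $\ell_1$-norm one. We construct a preimage of smaller norm on the event (8), outside an event of probability $o(1)$. Since $B$ is arbitrary, this proves Theorem 1. Constants may now depend on $B$ and $\varepsilon$.

Put $p=d\operatorname{Re}(A^*u)$, so that $p_j=\sum_i\delta_{ij}$ with $\delta_{ij}=d\operatorname{Re}(u_ia_{ij})$. Call column $j$ *admissible* if $|u_ia_{ij}|<L^{-1/2}$ for all $i$. Let $\varphi(y)=\mathrm e^{-y^2/2}$. For $\tau\in\mathbb R$, set
$$w_j=\varphi(p_j-\tau),\qquad w_j'=\varphi'(p_j-\tau)$$
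on admissible columns, and set both to zero elsewhere. Let $N(\tau)=\|w\|_1$, so that $N'(\tau)=-\sum_jw'_j$. Let $N_0=s\mathrm e^{\varepsilon L/10}$. We claim that for each fixed $\tau$, with probability at least $1-n^{-c}$,
$$|Aw+N'u|\le n^{-c}(N+N_0).\tag{9}$$

*Proof of (9).* Fix $i$, and define $g,g'$ like $w,w'$, using the same $x$ but omitting row $i$. Put
$$N_i=\|g\|_1+N_0,\qquad\omega_j=(g_j+N_0/n)/N_i.$$
The weights $\omega_j$ sum to one and are at most $2/N_0$. By (7), expectations of nonnegative quantities may be bounded, up to a constant, as if $a_i$ were independent of $x,g,g'$ and $\omega$.

Considering $|y|\le3\sqrt L$ and $|y|>3\sqrt L$ separately gives
$$|\varphi^{(r)}(y+\delta)|\le CL^{r/2}\big(\varphi(y)+\mathrm e^{-L}\big)\qquad(r=0,1,2,\ \ |\delta|\le2/\sqrt L).\tag{10}$$
Write $\zeta_j=\sqrt L\,|u_ia_{ij}|$ and note that $\mathrm e^{-L}\le N_0/n$. Then
$$|w_j-g_j|+L^{-1/2}|w_j'-g_j'|\le C\zeta_jN_i\omega_j,$$
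$$|w_j-g_j-\delta_{ij}g_j'|\le C\zeta_j\min(1,\zeta_j)N_i\omega_j.$$
For $\zeta_j<1$ this is Taylor's theorem. For $\zeta_j\ge1$ it follows from $w_j=w_j'=0$. Define
$$Q_i=\sum_j\omega_j|a_{ij}|^2,\qquad R_i=\sum_j\omega_j|a_{ij}|^2\min(1,\zeta_j),$$
$$Z_i=\frac1{N_i}\Big(|\langle a_i,g\rangle|+\Big|\sum_j(|a_{ij}|^2-1)g_j'\Big|+(d-1)\Big|\sum_ja_{ij}^2g_j'\Big|\Big).$$
Since $\varphi^2\le\varphi$ and $(\varphi')^2\le\varphi$, regularity gives $\mathbb EZ_i^2+\mathbb E(Q_i-1)^2\le C/N_0$. Also $\mathbb E\sum_i|u_i|^4\le Cm/s^2$. Hence, with probability at least $1-n^{-c}$,
$$\max_iQ_i\le2,\qquad\sum_iZ_i^2\le n^{-c},\qquad\sum_i|u_i|^4\le s^{-0.9}.\tag{11}$$
On this event $N_i\le2(N+N_0)$. The identity $\bar a_{ij}\delta_{ij}=u_i|a_{ij}|^2+(d-1)\bar u_i\bar a_{ij}^2$ now yields
$$|(Aw)_i+N'u_i|\le CN_i\big(Z_i+L|u_i|^2+\sqrt L\,|u_i|R_i\big).$$
It remains to bound $\sum_i|u_i|^2R_i^2$. Rows with $|u_i|>s^{-0.4}$ contribute at most $4s^{-0.1}$, by (11). The other rows contribute at most $2\sqrt L\,s^{-1.2}\sum_i\sum_j\omega_j|a_{ij}|^3$, whose mean is $O(L^{3/2}s^{-0.2})$. Markov's inequality proves (9). ∎

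Call $\tau$ *good* if (9) holds. By Fubini's theorem, with high probability the other points of $[-2L,2L]$ have measure at most $n^{-c}$. We have both $p\cdot w=\tau N+N'$ and $p\cdot w=d\operatorname{Re}\langle u,Aw\rangle$. Therefore
$$\Big|\frac{N'}N+\frac\tau{1+v}\Big|\le2n^{-c}\quad\text{if $\tau$ is good and }N(\tau)\ge N_0.\tag{12}$$
At the remaining points of $[-2L,2L]$ with $N\ge N_0$, the left side is $O(L)$ by (10).

We need a starting value for this differential equation. By (11), rows with $|u_i|>s^{-0.4}$ make at most $Lns^{-0.1}$ columns inadmissible. The other rows account for at most $L^2s^{-1.6}\sum_{ij}|a_{ij}|^4$ columns, and this has mean $o(n)$. Moreover, $|p|^2\le8nL$ by (4) and (8). So at least $n/3$ admissible columns have $|p_j|\le4\sqrt L$. Averaging gives a point $|\tau_0|\le5\sqrt L$ with $N(\tau_0)\ge cn/\sqrt L$.

Choose a good $\tau_1$ with $1+\varepsilon/16\le\tau_1/(1+v)\le1+\varepsilon/8$. By (8),
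$$\tau_1\le2L,\qquad\frac{\tau_1^2}{2(1+v)}\le(1-\varepsilon/4)L+1.$$
Integrate (12) from $\tau_0$ towards $\tau_1$. As long as $N\ge N_0$, we get
$$\log N(\tau)\ge\log N(\tau_0)-\frac{\tau_1^2}{2(1+v)}-o(1)\ge\log s+\frac{\varepsilon L}5.$$
Thus $N$ never falls to $N_0$, and (12) applies at $\tau_1$.

The vector $z=-w(\tau_1)/N'(\tau_1)$ satisfies $\|z\|_1\le(1+\varepsilon/20)^{-1}$ and $|Az-u|\le2n^{-c}$. By (4), the correction $A^*(AA^*)^{-1}(u-Az)$ has Euclidean norm $o(n^{-1/2})$, and so $\ell_1$-norm $o(1)$. Adding it to $z$ gives an exact preimage of $u$ with $\ell_1$-norm below one. This proves Theorem 1. ∎

### D. Recovery above the threshold

We split a vector into its largest entries and a flat remainder. The first part is handled by Theorem 4 and a Gaussian estimate.

**Lemma 2.** *Fix $\varepsilon,r>0$ and an integer $T\ge1$. Let $(1+\varepsilon)m_*\le m\le2m_*$, and let $E_r$ be the set of $Ts$-sparse unit vectors $h$ with $\sigma_s(h)\le r\sqrt s$. Then*
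$$\mathbb ED(G,E_r)\ge\sqrt{m/\mathrm e}-r\lambda\sqrt s-o(\sqrt m).$$

*Proof.* For $|S|=s$, let $E_S$ consist of the real unit vectors with $\|h_{S^c}\|_1\le r\sqrt s$. Soft thresholding a Gaussian vector at $\sqrt{2L}$ shows that $E_S$ has Gaussian width at most $W=r\sqrt{2sL}+2\sqrt s$.

Let $\gamma,g,g'$ be independent standard Gaussians in $\mathbb R,\mathbb R^n,\mathbb R^M$. For unit $h,y$, the covariance of the process $y\cdot\Gamma h+\gamma$ exceeds that of $g'\cdot y+g\cdot h$ by $(1-y\cdot y')(1-h\cdot h')$. This is nonnegative and vanishes for $h=h'$. By Gordon's min–max inequality [18], $D(\Gamma,E_S)+\gamma$ stochastically dominates $\chi+\inf_{E_S}g\cdot h$. Gaussian concentration then gives, for $\theta>0$,
$$\mathrm e^{\theta^2/2}\,\mathbb E\mathrm e^{-\theta D(\Gamma,E_S)}\le\mathrm e^{\theta W+\theta^2/2}\,\mathbb E\mathrm e^{-\theta\chi}.$$
Take $\theta=(\log p_M)'(\rho)>0$. Since $(\log p_M)''\le-1$,
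$$\Pr[D(\Gamma,E_S)\le\rho-W]\le\mathbb E\mathrm e^{\theta(\rho-\chi)}\le\sqrt{2\pi}\,p_M(\rho).$$
There are at most $\mathrm e^{sL+s}$ sets $S$, while $M/(2\mathrm e)\ge(1+\varepsilon)sL$. By (5), $D(G,E_r\cap\mathbb R^n)\ge(\rho-W)/\sqrt d$ except with probability $\mathrm e^{-cm}$. This settles the real case.

In the complex case, fix $q$ and put $k=Ts$. A random choice shows that $O(q^kk\log(nq))=\mathrm e^{o(m)}$ diagonal matrices $U$ of $q$-th roots of unity suffice to realize every pattern of such roots on every $k$ coordinates. With high probability, the real bound holds for all the matrices $GU$. Every $h\in E_r$ is within $\pi/q$ of some $Uh'$, where $h'=(|h_j|)_j\in E_r$, and the difference is $k$-sparse. The standard bound
$$\mathbb E\sup\{|Gz|:\ z\text{ is $k$-sparse},\ |z|\le1\}\le C\sqrt m,\tag{13}$$
valid when $k\log(\mathrm en/k)=O(m)$, shows that this approximation costs at most $C\sqrt m/q$. Since $q$ is arbitrary, the lemma follows. ∎

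The remainder is handled by the next lemma, proved in Section IV-C. Write $A_I$ for the submatrix with rows in $I$.

**Lemma 3.** *Let $a$ be regular with $\|a\|_\infty=o(\sqrt s)$ surely, and let $m_*\le m\le2m_*$. Fix $r\in(0,4]$ and $\delta\in(0,1)$. If $T$ is a sufficiently large constant, the following holds with high probability. Every $w$ with $\|w\|_1\le r\sqrt s$ and $\|w\|_\infty\le3/(T\sqrt s)$ admits a set $I$ with*
$$|I|\ge(1-\delta)m,\qquad|A_Iw|\le r\lambda\sqrt s+\delta\sqrt m.$$

*Proof of Theorem 2.* Choose $\tau=o(\sqrt s)$ with $\Pr[\|a\|_\infty>\tau]\to0$, and discard the rows that exceed this bound. The remaining rows are again independent and regular. After decreasing $\varepsilon$, we may assume that $\|a\|_\infty\le\tau$ surely, $\varepsilon<1/2$ and $m=\lceil(1+\varepsilon)m_*\rceil$. By Chernoff's bound, all columns have squared norm at most $3m$, except with probability $n\mathrm e^{-cm/\tau^2}=o(1)$.

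Fix a small $\eta$, and let $r$ range over the multiples of $\eta$ in $(0,4]$. Choose $\delta\le\eta$ so small that $(1-\delta)(1+\varepsilon)\ge1+\varepsilon/2$ and that Theorem 4(b) survives a union bound over all row sets of size $\lceil(1-\delta)m\rceil$. This choice does not depend on $T$. Then choose an integer $T\ge6/\eta^2$ large enough for Lemma 3.

Let $z$ be a unit vector with $\sigma_s(z)\le(1+\eta)\sqrt s$. Let $h$ contain its $Ts$ largest entries, and put $w=z-h$. Then
$$\|w\|_\infty\le3/(T\sqrt s),\qquad|w|\le\eta,\qquad\sigma_s(z)=\sigma_s(h)+\|w\|_1.$$
With high probability, the following holds for all such $z$. Lemma 3 supplies $I$ with $|A_Iw|\le\lambda\|w\|_1+C\eta\sqrt m$. Lemma 2 and Theorem 4(b), applied to $h/|h|$, give
$$|A_Ih|\ge\sqrt{m/\mathrm e}-\lambda\sigma_s(h)-C\eta\sqrt m.$$
Here $C$ is absolute. Subtracting,
$$|Az|\ge(\sqrt{1+\varepsilon}-1)\sqrt{m_*/\mathrm e}-C\eta\sqrt m,$$
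which proves (3) for small $\eta$. ∎

## III. An array with a bad sparsity basis

We prove Theorem 3. Let $r$ be the largest power of two not exceeding $(n/\log^2n)^{1/t}$. The words
$$\Big((-1)^{c_0+\operatorname{Tr}(c_1y+c_2y^3+\dots+c_ty^{2t-1})}\Big)_{y\in\mathrm{GF}(r)},\qquad c_0\in\{0,1\},\ \ c_1,\dots,c_t\in\mathrm{GF}(r),$$
form the dual of an extended BCH code, which is an array of strength at least $2t$ [19]. Concatenate $\lfloor n/r\rfloor$ independent words and fill the leftover coordinates with independent signs. As sparsity basis, use the normalized Walsh basis in each block and the standard basis on the leftover coordinates.

With probability $r^{1-t}$, a block has $c_2=\dots=c_t=0$. In the new basis it is then a single spike of height $\pm\sqrt r$. A row has no such block with probability at most $\exp(-\frac12\log^2n)$. Let $j(i)$ be the position of a uniformly chosen such spike in row $i$, or a uniform block coordinate if there is none. By symmetry, $j(i)$ is uniform over the block coordinates.

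Let $B$ have columns $e_{j(i)}$. Then $\|B\|^2$ is the largest multiplicity among the $j(i)$, so $\mathbb E\|B\|^2\le1+m^2/n=O(1)$. By Lemma 1, the off-diagonal part of $AB$ has expected norm $O(\sqrt{m\log(2m)})=o(\sqrt r)$. With high probability all diagonal entries are $\pm\sqrt r$, and $\|(AB)^{-1}\|\le2/\sqrt r$.

The vector $z=B(AB)^{-1}Ax$ then obeys $Az=Ax$ and $\|z\|_1\le2\sqrt{m/r}\,|Ax|$. Since $\mathbb E|Ax|^2=ms$ and $m=o(\sqrt{sr})$, we have $\|z\|_1<s=\|x\|_1$ with high probability. ∎

## IV. Additional proofs

### A. Proof of Theorem 4

On $\mathbb R^{dn}$, define
$$f(z)=\mathrm e^{|z|^2/2}\,\mathbb E\mathrm e^{\mathrm i\tilde a\cdot z}.$$
For a Gaussian vector $f$ is constant, so $\nabla f$ records the non-Gaussian directions. In the next lemma, $\|\cdot\|_1$ refers to real coordinates.

**Lemma 4.** *Fix $R,\eta>0$. Uniformly over subspaces $V$ of bounded dimension, the set*
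$$\mathcal D(V)=\{\nabla f(v+z):\ v\in V,\ |v|\le R,\ |z|\le R,\ \|z\|_1\le R\sqrt k\}$$
*has an $\eta$-net of cardinality $\mathrm e^{o(m)}$.*

*Proof.* On every ball of fixed radius, for unit $y$ and symmetric $B$,
$$|\nabla f|\le C,\quad\|\nabla^2f\|_F\le C,\quad|\nabla^3f[y,B]|\le C\|B\|_F,\quad|\nabla^4f[y,\zeta,\zeta,\zeta]|\le C|\zeta|^3.\tag{14}$$
To see this, put $q=\mathrm i\tilde a+z$ and $\Phi=\mathrm e^{\mathrm i\tilde a\cdot z+|z|^2/2}$. By (2), the variable $Y=q^TBq+\operatorname{tr}B$ has $L^2$-norm at most $C\|B\|_F$. We have
$$\nabla^2f[B]=\mathbb E\,\Phi Y,\qquad\nabla^3f[y,B]=\mathbb E\,\Phi\big((q^Ty)Y+2q^TBy\big).$$
Cauchy–Schwarz gives the middle two bounds. The other two use only fourth moments of marginals.

Since $\nabla f$ is Lipschitz on bounded sets and $\dim V$ is bounded, it suffices to treat a single $v$. Fix a large $T$, and put $l=\lceil k/T\rceil$ and $H=R\sqrt k$. Let $\xi$ equal $H\operatorname{sign}(z_j)e_j$ with probability $|z_j|/H$, and zero otherwise. Let $z'$ be the average of $l$ independent copies of $\xi$. The error $|z'-z|$ may be of order $\sqrt T$. We show that $z'$ nevertheless determines the gradient.

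The difference $z'-z$ is a sum of $l$ independent centered steps $\zeta=(\xi-z)/l$. They obey $|\zeta|\le2H/l$ and have covariance $\Sigma\preceq Hl^{-2}\operatorname{diag}(|z_j|)$. Consequently,
$$l\operatorname{tr}\Sigma\le R^2T,\qquad l\|\Sigma\|_F\le HR/l\to0,\qquad l(2H/l)^3\to0.$$
Start this walk at $v+z$, and stop it once it has moved farther than $2R\sqrt T$. By Doob's inequality, that happens with probability at most $1/4$.

Before stopping, (14) and Taylor's theorem show that each increment of $\nabla f$ has conditional mean $O(\|\Sigma\|_F+(H/l)^3)$ and conditional second moment $O(\|\Sigma\|_F+(H/l)^4)$. Both the total drift and the martingale part therefore tend to zero. For large $n$, some value of $z'$ satisfies $|\nabla f(v+z')-\nabla f(v+z)|\le\eta/2$.

The vector $z'$ lies in a fixed set of size at most $\binom{2dn+l}{l}\le\exp(Cm\,T^{-1}\log T)$, where this $C$ does not depend on $T$. Since $T$ is arbitrary, the lemma follows. ∎

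We first prove the theorem, without the column condition, for a finite set $E$ of $k$-sparse vectors of norm at most two with $\log|E|=O(m)$.

*Step 1: partition.* Fix $R,\eta_1>0$. We partition $E$ into $\mathrm e^{o(m)}$ cells. Each cell $X$ comes with an $\mathbb F$-linear orthogonal projection $P$ of bounded rank such that
$$|f(z)-f(Pz)|\le\eta_1\quad\text{whenever }z=\sum_i\gamma_iz_i,\ \ z_i\in X,\ \ \sum_i|\gamma_i|\le R.\tag{15}$$

Use Lemma 4 with radius $3R$, and fix an $\eta_2$-net in each $\mathcal D(V)$. Given $z\in E$, start from $V=\{0\}$. If the real or imaginary part $\psi\in\mathbb R^{dn}=\mathbb F^n$ of a net point has $|\langle\psi,P_V^\perp z\rangle|>\eta_2$, replace $V$ by $V+\mathbb F\psi$ and repeat.

Each step lowers $|P_V^\perp z|^2$ by at least $c\eta_2^2$. So there are boundedly many steps, each with $\mathrm e^{o(m)}$ options. Group the points by their final subspace. For $z$ as in (15), the gradients along the segment from $Pz$ to $z$ lie in $\mathcal D(V)$. Hence $|f(z)-f(Pz)|\le6R\eta_2$, which gives (15) for small $\eta_2$.

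*Step 2: exchange of rows.* Fix $\eta_0>0$. For a cell $X$, put $\hat A=AP+GP^\perp$, with $G$ independent of $A$. By (15), the characteristic functions of a row of $\sqrt d\,A$ and of $\sqrt d\,\hat A$ differ by at most $\eta_1$ at the points $z$ in (15). Let
$$F(A)=-\beta^{-1}\log\sum_{z\in X}\mathrm e^{-\beta|Az|^2}.$$
For a large constant $\beta$, this is within $\eta_0m$ of $D(A,X)^2$, for every matrix.

Adding a row $b$ increases $F$ by $\Delta=-\beta^{-1}\log Y$. Here $Y=\int\mathrm e^{-\beta|\langle b,z\rangle|^2}\,\mathrm d\nu(z)$, and $\nu$ is the Gibbs distribution on $X$ defined by the other rows. Jensen's inequality gives $0\le\Delta\le\int|\langle b,z\rangle|^2\,\mathrm d\nu$, so $\mathbb E\Delta^2\le C$ for both kinds of row. By truncation and Weierstrass approximation, a fixed polynomial in $Y$ approximates $\Delta$ within $\eta_0$ in $L^1$.

Now $\mathrm e^{-\beta|y|^2}=\mathbb E_\gamma\mathrm e^{\mathrm i\sqrt d\operatorname{Re}(\gamma y)}$ for a suitable centered Gaussian $\gamma\in\mathbb F$. Thus $\mathbb E_bY^l$ is an average of the row's characteristic function over points $\sum_{i\le l}\gamma_iz_i$. Choose $R$ large and then $\eta_1$ small. Exchanging one row then changes $\mathbb EF$ by at most $3\eta_0$, and so
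$$|\mathbb ED(A,X)^2-\mathbb ED(\hat A,X)^2|\le5\eta_0m.$$

*Step 3: rotation.* On the range of $P$, both $A^*A/m$ and $G^*G/m$ compress to matrices that tend to the identity in $L^2$. By polar decomposition, there is an isometry $U$ of $\mathbb F^m$, depending only on $AP$ and $GP$, with $\mathbb E\|UAP-GP\|^2=o(m)$. The matrix $GP+UGP^\perp$ is standard Gaussian, and it differs from $U\hat A$ by $GP-UAP$. For large $n$ and every cell, it follows that
$$|\mathbb ED(A,X)^2-\mathbb ED(G,X)^2|\le6\eta_0m.\tag{16}$$

*Step 4: concentration.* Inserting row $i$ increases $D(A,X)^2$ by an amount between $0$ and $|\langle a_i,z\rangle|^2$, where $z$ is a minimizer without that row. Each Doob martingale difference is therefore a nonnegative variable with bounded conditional second moment, minus its conditional mean. The inequality $\mathrm e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives
$$\Pr\big[D(A,X)^2\le\mathbb ED(A,X)^2-\eta_0m\big]\le\mathrm e^{-c\eta_0^2m},$$
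where $c$ depends only on $\kappa$. Also $\operatorname{Var}D(A,X)^2\le Cm$.

Since there are $\mathrm e^{o(m)}$ cells, Gaussian concentration gives $\min_X\mathbb ED(G,X)^2=\mu^2+o(m)$. Take $\eta_0=\eta^2/10$. Then (a) follows from (16) and Chebyshev's inequality on a minimizing cell, and (b) follows from a union bound over all cells.

*Step 5: general sets.* For (a), replace $E$ by a subset that is a $\delta$-net on each support. It has size $\mathrm e^{O(m)}$, and by (13) the Gaussian mean grows by at most $C\delta\sqrt m$.

For (b), let $E'$ contain all vectors obtained from points of $E$ by rounding each real coordinate up or down to a multiple of $\delta/\sqrt{dk}$, leaving zeros unchanged. Again $\log|E'|=O(m)$, and $\mathbb ED(G,E')\ge\mu-C\delta\sqrt m$. Under the column condition, independent unbiased rounding of $z$ to $z'$ gives $\mathbb E_{z'}|A(z-z')|^2\le4\delta^2m$. Hence $D(A,E)\ge D(A,E')-2\delta\sqrt m$. Taking $\delta$ small completes the proof. ∎

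### B. Proof of Lemma 1

Let $S$ be a uniformly random subset of $[m]$, with coordinate projection $\Pi_S$. Then $H=4\,\mathbb E_S[\Pi_SAB\Pi_{S^c}]$. Condition on $S$ and on the pairs outside $S$, and let $P$ project onto the span of $\{b_l:l\notin S\}$.

For independent positive semidefinite matrices $T_i$ of dimension at most $m$, one has [20]
$$\mathbb E\Big\|\sum_iT_i\Big\|\le2\Big\|\sum_i\mathbb ET_i\Big\|+C\log(2m)\,\mathbb E\max_i\|T_i\|.$$
Apply this on the range of $P$, with $T_i=Pa_ia_i^*P$ for $i\in S$. By (2),
$$\mathbb E\max_{i\in S}|Pa_i|^2\le m+\Big(\sum_{i\in S}\mathbb E(|Pa_i|^2-\operatorname{rank}P)^2\Big)^{1/2}\le Cm.$$
Therefore $\mathbb E\|\Pi_SAP\|^2\le Cm\log(2m)$. Since $\|\Pi_SAB\Pi_{S^c}\|\le\|\Pi_SAP\|\,\|B\Pi_{S^c}\|$, the claim follows. ∎

### C. Proof of Lemma 3

Suppose that the conclusion fails with probability at least $\mathrm e^{-m}$. Condition on failure, and select an offending vector $w=w(A)$. Expectations below refer to this conditional law. Note that $|w|^2\le12/T$.

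Put $B=1+3/\sqrt\delta$. Truncate $(Aw)_i$ radially at modulus $B$, then round its real coordinates towards zero on a grid of mesh $\delta/4$. The result $y_i$ lies in a fixed finite set $Q$ and satisfies
$$\operatorname{Re}\big(\bar y_i(Aw)_i\big)\ge|y_i|^2,\qquad|y_i|\ge\min(|(Aw)_i|,B)-\delta/2.\tag{17}$$

Reveal the pairs $(a_i,y_i)$ in order, and let $\mathbb E_i$ be expectation given the first $i-1$ pairs. Let $\varrho_i$ be the conditional probability of the observed $i$-th pair, divided by the original probability of the value $a_i$. Then $\prod_i\varrho_i\le\mathrm e^m$ and $\mathbb E_i\varrho_i^{-1}\le|Q|$. It follows that $\sum_i\mathbb E\log_+\varrho_i\le(1+|Q|)m$. For $K>1$, the vector with entries $y_i'=y_i\mathbf 1\{\varrho_i\le K\}$ thus satisfies
$$\mathbb E|y|^2\le\mathbb E|y'|^2+B^2(1+|Q|)m/\log K.\tag{18}$$

Put $b_i=y_i'a_i$. On $\{\varrho_i\le K\}$, the conditional law of $(a_i,y_i)$ is at most $K$ times the product of the original law of $a$ and counting measure on $Q$. Regularity therefore gives a constant $C_1$, independent of $T$, such that
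$$|\mathbb E_ib_i|\le C_1,\qquad\mathbb E_i\,b_i^T\Lambda b_i\le\frac{\operatorname{tr}\Lambda}d\,\mathbb E_i|y_i'|^2+C_1\|\Lambda\|_F.\tag{19}$$
The second bound holds simultaneously for all real symmetric $\Lambda$, so we may later substitute a random one.

Let $\mathcal U$ consist of the vectors $\zeta e_j$, where $\zeta$ is a $q$-th root of unity. Here $q=2$ in the real case and $q=\lceil L\rceil$ in the complex case. Write $w=\sum_{u\in\mathcal U}\omega_uu$, with nonnegative weights that sum to at most $(1+o(1))|w_j|$ on coordinate $j$.

Set $\theta=d/(r\sqrt s)$. Since $\theta|u\cdot b_i|=o(1)$ uniformly, there is a deterministic factor $1+o(1)$ for which
$$U_u=\theta\sum_iu\cdot(b_i-\mathbb E_ib_i)-(1+o(1))\frac{\theta^2}2\sum_i\mathbb E_i(u\cdot b_i)^2$$
obeys $\mathbb E\mathrm e^{U_u}\le1$. From $U_u\le L+\log q+\mathrm e^{U_u-L}/q$ we get
$$\mathbb E\sum_u\omega_uU_u\le(1+o(1))\,r\sqrt s\,L+O(\sqrt s).$$
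By (17), $|y'|^2\le\sum_iw\cdot b_i$. Apply (19) with $\Lambda=\sum_u\omega_uuu^T$, which has trace at most $(1+o(1))r\sqrt s$ and Frobenius norm at most $2|w|$. Dividing by $\theta$ yields
$$\mathbb E|y'|^2\le\tfrac12r^2\lambda^2s+\tfrac12\mathbb E|y'|^2+C_1m\sqrt{12/T}+o(m).$$

Choose $K$ large and then $T$ large. Together with (18), this shows that some outcome of the failure event has
$$|y|\le r\lambda\sqrt s+\delta\sqrt m/2\le3\sqrt m.$$
For that outcome, let $I=\{i:|(Aw)_i|\le B\}$. By (17), $|I^c|\le9m/(B-1)^2=\delta m$ and $|A_Iw|\le r\lambda\sqrt s+\delta\sqrt m$. This contradicts the choice of $w$. ∎

## References

[1] P. Jung, R. Kueng and D. G. Mixon, "Derandomizing compressed sensing with combinatorial design," arXiv:1812.08130.

[2] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[3] A. Klappenecker and M. Rötteler, "Mutually unbiased bases are complex projective 2-designs," *Proc. ISIT*, 2005.

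[4] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.* 22, 2009.

[5] S. Dirksen, G. Lecué and H. Rauhut, "On the gap between restricted isometry properties and sparse recovery conditions," *IEEE Trans. Inf. Theory* 64, 2018.

[6] M. Bayati, M. Lelarge and A. Montanari, "Universality in polytope phase transitions and message passing algorithms," *Ann. Appl. Probab.* 25, 2015.

[7] S. Oymak and J. A. Tropp, "Universality laws for randomized dimension reduction, with applications," arXiv:1511.09433.

[8] E. Abbasi, F. Salehi and B. Hassibi, "Universality in learning from linear measurements," arXiv:1906.08396.

[9] "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[10] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao, "An improved lower bound for sparse reconstruction from subsampled Walsh matrices," arXiv:1903.12135.

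[11] W. Burstein, A. Iosevich and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568.

[12] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica* 19, 1999.

[13] R. Eldan, "Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations," *Geom. Funct. Anal.* 28, 2018.

[14] A. Montanari and B. Saeed, "Universality of empirical risk minimization," *Proc. COLT*, 2022.

[15] M. Stojnic, "Lifting $\ell_1$-optimization strong and sectional thresholds," preprint, 2013.

[16] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *Proc. FOCS*, 2007.

[17] G. Lecué and S. Mendelson, "Sparse recovery under weak moment assumptions," *J. Eur. Math. Soc.* 19, 2017.

[18] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.* 50, 1985.

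[19] A. S. Hedayat, N. J. A. Sloane and J. Stufken, *Orthogonal Arrays: Theory and Applications*, Springer, 1999.

[20] J. A. Tropp, "The expected norm of a sum of independent random matrices: an elementary approach," in *High Dimensional Probability VII*, 2016.
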